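# Reductions from multi-dimensional knapsack to scheduling with non-renewable resources: square-root loss is optimal unless coNP ⊆ NP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors and the dependence on the error, how much accuracy is lost when multi-dimensional knapsack is reduced to single machine scheduling with non-renewable resources. For every fixed dimension $r\ge2$ we give an FPTAS-reduction to makespan minimization with $r$ resources and two supply dates that needs accuracy $|I|^{-1/2}(\varepsilon/\log|I|)^{O(1)}$ on an instance of length $|I|$. The reduction of Györgyi and Kis loses a factor linear in the number of items. Unless coNP ⊆ NP/poly, the exponent $1/2$ cannot be lowered, even if the scheduling problem has any fixed number of resources and supply dates. The same bounds hold for reductions from the delivery tardiness problem with $r\ge2$ products, two due dates and the shifted objective of Györgyi and Kis. Under the same assumption, the Strict-reduction they state for this problem therefore does not exist.

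*Keywords:* Approximation preserving reductions, non-renewable resources, knapsack problems, oracle communication protocols

## 1. Introduction

Györgyi and Kis [14] connected three families of problems by approximation preserving reductions: scheduling jobs that consume raw materials, scheduling jobs that make products for shipments, and knapsack problems. With two dates, their reductions from scheduling to knapsack lose no accuracy. In the opposite direction, a $(1+\varepsilon)$-approximate packing of $n$ items is recovered only from a schedule with relative error of order $\varepsilon/n$. In this paper we ask how much of this asymmetry is inherent.

### 1.1. Knapsack problems

An instance of the *$r$-dimensional Knapsack Problem* ($r$-DKP) has $n$ items with profits $v_j\in\mathbb Z_+$ and weight vectors $w_j\in\mathbb Z_+^r$, and a capacity vector $b'\in\mathbb Z_+^r$. A set $K$ of items is a *packing* if $\sum_{j\in K}w_j\le b'$. We seek a packing of maximum profit. Vector inequalities are coordinatewise, and we abbreviate sums over sets as $v(K)$, $w(K)$, and so on.

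### 1.2. Resource scheduling problems

Both scheduling problems have one machine and $n$ non-preemptive jobs, with lengths $p_j\in\mathbb Z_+$ and vectors $a_j\in\mathbb Z_+^r$. There are integer dates $0\le u_1<\dots<u_q$ with quantities $b_1,\dots,b_q\in\mathbb Z_+^r$. Put $P=\sum_jp_j$ and $B_\ell=b_1+\dots+b_\ell$. As in [14], we assume $B_q=\sum_ja_j$.

In the *Material consumption problem* $MCP^r_q$, we have $u_1=0$, and the quantity $b_\ell$ arrives at time $u_\ell$. Job $j$ consumes $a_j$ when it starts, and no stock may become negative. The makespan is to be minimized.

In the *Delivery tardiness problem* $DTP^r_q$, the jobs run without idle time from time 0, and job $j$ yields $a_j$ when it ends. Let $C_\ell$ be the first time at which the total yield is at least $B_\ell$, and let $T_{\max}=\max\{0,\max_\ell(C_\ell-u_\ell)\}$. We minimize the *shifted* objective of [14, Section 5],
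$$T_{\max}+u_q-u_1 .$$

### 1.3. Results

Suppose that a reduction turns $(1+\alpha)$-approximate solutions of one problem into $(1+\varepsilon)$-approximate solutions of another. We call $\varepsilon/\alpha$ its *loss*. Table 1 summarizes our results, in which all numbers of resources and dates are fixed.

| From | To | Loss | Source |
|---|---|---|---|
| $MCP^r_2$ | $r$-DKP | 1 | [14] |
| $DTP^r_2$ | $r$-DKP | 1 | Theorem 1 |
| $r$-DKP | $DTP^r_2$ | at most 6 | Theorem 1 |
| $r$-DKP, $DTP^r_2$ ($r\ge2$) | $MCP^r_2$ | at most $\lvert I\rvert^{1/2}(\varepsilon^{-1}\log\lvert I\rvert)^{O(1)}$ | Theorem 4 |
| $r$-DKP, $DTP^r_q$ ($r,q\ge2$) | any $MCP^{r'}_{q'}$ | not $\lvert I\rvert^{1/2-\delta}\varepsilon^{-O(1)}$ for any $\delta>0$ ᵃ | Theorem 3 |

ᵃ unless coNP ⊆ NP/poly

*Table 1: The loss of reductions between scheduling and knapsack problems.*

The most important consequences are the following.

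(i) The reduction from $r$-DKP to $MCP^r_2$ in [14, Theorem 5] has loss $\Theta(n)$, which is almost linear in $|I|$ when the numbers are short. For $r\ge2$ we lower the exponent of $|I|$ from 1 to $1/2$, at the price of a larger power of $1/\varepsilon$. Unless coNP ⊆ NP/poly, no polynomial in $1/\varepsilon$ buys a smaller exponent.

(ii) Theorem 1 of [14] states a Strict-reduction, that is, one with loss 1, from $DTP^r_q$ to $MCP^r_q$. Its proof overlooks the case $u_1>0$ (Example 1). For $r,q\ge2$ no other proof can work unless coNP ⊆ NP/poly. With two dates, the delivery problem is instead equivalent to $r$-DKP up to a constant loss.

(iii) The lower bound rests on a property of the scheduling problem. A polynomial time algorithm can find a $(1+\alpha)$-approximate schedule for $MCP^r_q$ while sending only $O(\alpha^{-2}\log^2(1/\alpha))$ bits to an all-powerful helper, however large the instance is (Theorem 2). For $MCP^2_2$ the exponent 2 is optimal unless coNP ⊆ NP/poly (Corollary 3).

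Section 2 reviews earlier work, and Sections 3 and 4 collect definitions and tools. Section 5 treats the delivery problem. The lower bound is proved in Section 6 and the matching reduction in Section 7. Section 8 lists open questions.

Throughout, $|I|$ is the length of the binary encoding of instance $I$, and $OPT$ is its optimum value. The *ratio* of a solution is its value divided by $OPT$ for minimization problems, and the reciprocal for maximization problems. Logarithms are binary, and constants in $O(\cdot)$ may depend on the fixed numbers of resources and dates. Appendix A lists the notation. Statements of [14] are numbered as in its preprint of September 2014.

## 2. Previous work

Scheduling with non-renewable resources goes back to Carlier and Rinnooy Kan [7], and the delivery tardiness problem is due to Drótos and Kis [11]. Györgyi and Kis [15] gave a PTAS for $MCP^r_q$ with fixed $r$ and $q$, and proved APX-hardness when $r$ is part of the input. Bentert et al. [2] studied the parameterized complexity of the problem.

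For fixed $r$, the problem $r$-DKP has a PTAS with running time $n^{O(1/\varepsilon)}$ [6]. Kulik and Shachnai [19] showed that 2-DKP has no efficient PTAS unless FPT = W[1]. Sharper bounds on the running time appear in [10, 5]. Comparing running times cannot give more than a logarithmic lower bound on the loss (Remark 1), and we know of no earlier polynomial one.

We use the lower bound framework of Dell and van Melkebeek [9], which Lokshtanov et al. [20] applied to approximate kernels. The closest results concern *exact* compression in terms of the number of items. Knapsack has a polynomial kernel [12]. Subset Sum has no kernel with $O(n^{2-\delta})$ bits unless coNP ⊆ NP/poly [16]. Multi-dimensional knapsack has equivalent instances of size $O(rn^2\log n)$ [17]. We need a bound that depends on the accuracy alone and is attained by a polynomial time player. The linear decision trees of Kane, Lovett and Moran [18] are essential for this.

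Several devices in our proofs are known:

- separating long jobs from short ones, as in [15];
- linear grouping [13] and range trees [3];
- derandomized sampling [21];
- expressing an equation by two knapsack constraints, as in [19];
- forcing numbers to be equal through a sum of squares, as in [1].

The square table of Lemma 9 is in the spirit of the compositions of Dell and Marx [8], and of evaluating a truth table with about the square root of its size in multiplications [4].

## 3. Approximation preserving reductions

We use the definitions of [14]. An *FPTAS-reduction* from $\Pi_1$ to $\Pi_2$ is a triple $(f,g,\alpha)$. For an instance $I$ of $\Pi_1$ and a rational $0<\varepsilon\le1/2$, it must satisfy the following conditions.

i) $f(I,\varepsilon)$ is an instance of $\Pi_2$, and $g$ maps each solution $y$ of it to a solution $g(I,y,\varepsilon)$ of $I$.

ii) $f$, $g$ and $\alpha$ are computable in time polynomial in the length of their input and $1/\varepsilon$. The number $1/\alpha(I,\varepsilon)$ is polynomially bounded in $|I|$ and $1/\varepsilon$.

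iii) If $y$ has ratio at most $1+\alpha(I,\varepsilon)$, then $g(I,y,\varepsilon)$ has ratio at most $1+\varepsilon$.

In a *Strict-reduction*, $f$ and $g$ do not depend on $\varepsilon$, and $g$ never increases the ratio. It is thus an FPTAS-reduction with $\alpha=\varepsilon$.

An *oracle communication protocol* [9] is run by two deterministic players. Alice holds the input, runs in polynomial time and produces the output. Bob has unlimited computing power but does not see the input. The *cost* is the number of bits sent from Alice to Bob. In an *approximation protocol*, Alice receives $(I,\varepsilon)$, may use time polynomial in $|I|$ and $1/\varepsilon$, and must output a solution of ratio at most $1+\varepsilon$.

The next statement is the Complementary Witness Lemma of [9].

**Lemma 1.** *Let $L$ be a language and let $t(\sigma)\ge1$ be polynomially bounded. Suppose that a protocol of cost $O(t(\sigma)\log t(\sigma))$ decides whether at least one of $t(\sigma)$ given strings of length at most $\sigma$ belongs to $L$. Then $L\in$ coNP/poly.*

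If $L$ is NP-hard, the conclusion implies coNP ⊆ NP/poly, and the polynomial hierarchy collapses.

## 4. Preliminaries

For fixed $r$, the PTAS of [6] gives in polynomial time an integer $V$ with $OPT/2\le V\le OPT$ for any instance of $r$-DKP. We will also use two elementary facts.

**Observation 1.**

i) *If integers $x_0,\dots,x_h$ satisfy $|x_i|<\Lambda$ for an integer $\Lambda$, then $\sum_ix_i\Lambda^i=0$ only if every $x_i$ is zero.*

ii) *Let $\Omega>0$. A set $K$ with $\sum_{j\in K}(\Omega+\gamma_j)\le k\Omega+\gamma_0$ and $\sum_{j\in K}(\Omega-\gamma_j)\le k\Omega-\gamma_0$ has at most $k$ elements. For $|K|=k$, the two inequalities together are equivalent to $\gamma(K)=\gamma_0$.*

In $MCP^r_q$ we may assume $b_q\ne0$: empty supplies at the end can be deleted, and an instance with no demand is trivial. An *assignment* $z$ gives each job a period $z_j\in\{1,\dots,q\}$. It is *feasible* if $\sum_{z_j\le\ell}a_j\le B_\ell$ for all $\ell<q$. Its *value* is
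$$C(z)=\max_{1\le\ell\le q}\Big(u_\ell+\sum_{z_j\ge\ell}p_j\Big)\ \ge\ P .$$

**Observation 2.** *A feasible assignment $z$ yields a schedule of makespan $C(z)$. A feasible schedule yields a feasible assignment whose value is at most its makespan.*

*Proof.* Given $z$, process the jobs in non-decreasing order of $z_j$, without gaps and ending at $C(z)$. Then job $j$ starts no earlier than $u_{z_j}$, so the schedule is feasible. Given a schedule, let $z_j$ be the index of the last supply date not after the start of $j$. Since $b_q\neq0$, some job has $z_j=q$. Hence every term in $C(z)$ is at most the makespan. □

The following result is Corollary 1.9 of [18].

**Lemma 2.** *Let $H\subseteq\{-W,\dots,W\}^d$. There is a deterministic decision tree of depth $O(d\log(dW)\log|H|)$ that determines, for any $\xi\in\mathbb R^d$, the signs of $h\cdot\xi$ for all $h\in H$. Each query asks for the sign of $h\cdot\xi$ or of $(h-h')\cdot\xi$, with $h,h'\in H$.*

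Finally, we need a standard derandomized sampling bound.

**Lemma 3.** *Let $\mu$ be a rational probability distribution on a finite set $X$, let $\mathcal R$ be a non-empty list of subsets of $X$, and let $m\ge1$ and $s\ge4m^2\ln(2|\mathcal R|)$ be integers. In time polynomial in the input length and $s$, one can find $x_1,\dots,x_s\in X$ such that, for every $R\in\mathcal R$, the fraction of these points lying in $R$ is within $1/m$ of $\mu(R)$.*

*Proof.* Put $\eta=1/(2m)$ and $d_R(x)=\mathbf 1_R(x)-\mu(R)$. Consider
$$\Phi_t=\sum_{R\in\mathcal R}\Big(\prod_{i\le t}(1+\eta d_R(x_i))+\prod_{i\le t}(1-\eta d_R(x_i))\Big).$$
If $x_{t+1}$ is drawn from $\mu$, the expectation of $\Phi_{t+1}$ is $\Phi_t$. So we can choose the points one by one without increasing $\Phi$. At the end each product is at most $\Phi_0=2|\mathcal R|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\eta\Big|\sum_id_R(x_i)\Big|\le s\eta^2+\ln(2|\mathcal R|)\le2s\eta^2 .\qquad\square$$

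## 5. Reductions between $DTP^r_2$ and $r$-DKP

The transformation of [14] from $DTP^r_q$ to $MCP^r_q$ reverses time: shipment $\ell$ becomes a supply of $b_\ell$ at time $u_q-u_\ell$, and job sequences are read backwards. Its analysis uses the identity $C^*_{\max}=T^*_{\max}+u_q-u_1$ between the two optima. This identity can fail when $u_1>0$.

**Example 1.** Take $n\ge2$ unit jobs and one product, with $a_1=1$ and $a_j=2$ for $j>1$. Let $u_1=n-1$, $u_2=n$, $b_1=2(n-1)$ and $b_2=1$. The shifted objective is 1 if job 1 is last, and 2 otherwise. In the reversed instance the makespan is $n$ if job 1 is first, and $n+1$ otherwise. A schedule of ratio $1+1/n$ is thus mapped to a sequence of ratio 2.

The shift can be far smaller than $P$, and then the delivery problem behaves like a knapsack problem. We may assume $a_j\ne0$ for all $j$, since jobs that yield nothing can go last.

**Lemma 4.** *Given an instance of $DTP^r_2$, put $D=u_2-u_1$ and*
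$$\varphi(x)=D+\max\{0,\ P-u_2,\ P-u_1-x\}.$$
*Consider the instance of $r$-DKP with $v_j=p_j$, $w_j=a_j$ and $b'=b_2$. Each packing $K$ yields a sequence of objective value at most $\varphi(p(K))$. Each sequence yields a packing $K$ such that its objective value is $\varphi(p(K))$.*

*Proof.* We always have $C_2=P$. If a packing $K$ is processed last, the other jobs yield at least $b_1$, so $C_1\le P-p(K)$. Conversely, the jobs finishing after $C_1$ form a packing $K$ with $C_1=P-p(K)$. □

**Theorem 1.** *For every fixed $r$, there is a Strict-reduction from $DTP^r_2$ to $r$-DKP, and an FPTAS-reduction from $r$-DKP to $DTP^r_2$ with $\alpha=\varepsilon/6$.*

*Proof.* Let $x^*$ be the knapsack optimum in Lemma 4. Since $\varphi$ is non-increasing, the scheduling optimum is $\varphi(x^*)$. Write $\varphi(x)=\max\{A,Y-x\}$, where $A=D+\max\{0,P-u_2\}$ and $Y=2D+P-u_2\le2A$. The second term is the larger one only if $x<Y-A\le Y/2$, and $x(Y-x)$ increases on $[0,Y/2]$. Hence $x\varphi(x)$ is non-decreasing for $x\ge0$. Thus $\varphi(x)/\varphi(x^*)\le x^*/x$ for $0<x\le x^*$, and the first claim follows.

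For the second claim, delete the items that have no profit or do not fit alone. Set aside the items with $w_j=0$, and add them to the final packing. If no item remains we are done. Otherwise put $p_j=v_j$, $a_j=w_j$, $b_2=\min\{b',\sum_jw_j\}$ coordinatewise, and $b_1=\sum_jw_j-b_2$. With $V$ as in Section 4, let $D=\min\{2V,P\}$, $u_2=P$ and $u_1=P-D$.

Then $x^*\le D\le2x^*$, so $\varphi(x)=2D-x$ on $[0,x^*]$ and $\varphi(x^*)\le3x^*$. If $\varphi(x)\le(1+\varepsilon/6)\varphi(x^*)$, then $x\ge(1-\varepsilon/2)x^*\ge x^*/(1+\varepsilon)$. □

In particular, the approximation schemes stated for $DTP^r_2$ in [14] remain valid, as they follow from Theorem 1 and the schemes for knapsack.

## 6. A lower bound for reductions to $MCP^r_q$

We first show that an approximate schedule can be found with little communication. We then show that an approximate packing cannot.

Fix $r$ and $q$. Let $I$ be an instance of $MCP^r_q$, let $0<\alpha\le1/2$, and put $m=\lceil10rq/\alpha\rceil$. Jobs of length zero are assigned to period $q$ and ignored from now on. A job is *large* if $p_j>P/m$, and *small* otherwise. There are fewer than $m$ large jobs. Let $\mathcal S$ be the set of small jobs, and let $P_0=p(\mathcal S)$.

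For an assignment $z$ of the large jobs, put
$$\beta_\ell=B_\ell-\sum_{z_j\le\ell}a_j,\qquad\tau_\ell=u_\ell+\sum_{z_j\ge\ell}p_j .$$
Call $z$ *admissible* if $\beta_\ell\ge0$ for all $\ell<q$. For admissible $z$ and a set $\mathcal T$ of further jobs, with positive rational lengths and non-negative rational requirements, let $LP(z,\mathcal T)$ be the minimum of $C$ subject to
$$
\begin{aligned}
\tau_\ell+\sum_{j\in\mathcal T}\sum_{k\ge\ell}p_jx_{jk}&\le C &&(1\le\ell\le q),\\
\sum_{j\in\mathcal T}\sum_{k\le\ell}a_jx_{jk}&\le\beta_\ell &&(1\le\ell<q),\\
\sum_{k=1}^qx_{jk}=1,\quad x_{jk}&\ge0 &&(j\in\mathcal T).
\end{aligned}
$$

**Lemma 5.** *Let $z$ be admissible, and let every job of $\mathcal T$ have length at most $P/m$.*

i) *Every feasible extension of $z$ to $\mathcal T$ has value at least $LP(z,\mathcal T)$. One of value at most $LP(z,\mathcal T)+(r+1)qP/m$ can be found in polynomial time.*

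ii) *Let $\lambda$ range over the probability vectors in $\mathbb R^q$, and let $y_1,\dots,y_{q-1}$ range over $\mathbb R_+^r$. Then*
$$LP(z,\mathcal T)=\max_{\lambda,y}\Big(\sum_{\ell\le q}\lambda_\ell\tau_\ell-\sum_{\ell<q}y_\ell\cdot\beta_\ell+\sum_{j\in\mathcal T}p_j\,\psi_{\lambda,y}(a_j/p_j)\Big),$$
*where*
$$\psi_{\lambda,y}(\rho)=\min_{1\le k\le q}\Big(\sum_{\ell\le k}\lambda_\ell+\sum_{\ell=k}^{q-1}y_\ell\cdot\rho\Big).\tag{1}$$
*Moreover, $0\le\psi_{\lambda,y}\le1$ on $\mathbb R_+^r$.*

*Proof.* i) The program is a relaxation, and it is feasible because all jobs can go to period $q$. A basic optimal solution splits at most $q+r(q-1)$ jobs. Moving these to period $q$ keeps the resource constraints satisfied, and increases $C$ by at most their total length.

ii) This is linear programming duality for the first two groups of constraints. The term $k=q$ in (1) equals 1. □

The next lemma replaces the small jobs by a sample. Its requirements are small integer multiples of only $O(m)$ numbers, even if the original requirements vary over many orders of magnitude.

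**Lemma 6.** *Suppose $\mathcal S\neq\emptyset$. In time polynomial in $|I|$ and $m$, one can compute rationals $\xi_{ik}\ge0$ ($1\le i\le r$, $1\le k\le m$) and a set $\widehat{\mathcal S}$ of $s$ jobs, where $m\le s=O(m^2\log m)$, with the following properties.*

i) *Each job of $\widehat{\mathcal S}$ has length $P_0/s$. Its requirement for resource $i$ is $t\,\xi_{ik}$ for some $k$ and some $t\in\{0,\dots,m\}$.*

ii) *For every admissible $z$, we have $|LP(z,\mathcal S)-LP(z,\widehat{\mathcal S})|\le(2rq+1)P/m$.*

*Proof.* Let $\rho$ be the random vector $a_j/p_j$, where $j\in\mathcal S$ is chosen with probability $p_j/P_0$. Let $\theta_{ik}$ be the least number with $\Pr(\rho_i\le\theta_{ik})\ge k/m$. Let $\kappa_i$ be the least $k$ with $\rho_i\le\theta_{ik}$. Round $\rho_i$ up to the least number $\hat\rho_i$ of the form $t\,\theta_{i\kappa_i}/m$ with $t\in\{0,\dots,m\}$. Thus
$$0\le\hat\rho_i-\rho_i\le\theta_{i\kappa_i}/m .$$

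Fix $\lambda$ and $y$, and write $\psi=\psi_{\lambda,y}$. We claim that
$$0\le\mathbb E\,\psi(\hat\rho)-\mathbb E\,\psi(\rho)\le2rq/m.\tag{2}$$
The first inequality holds because $\psi$ is non-decreasing. For the second, call $\rho$ *exceptional for* $(\ell,i)$ if
$$y_{\ell i}\rho_i\le1<y_{\ell i}\theta_{i\kappa_i}.$$
In that case $\kappa_i$ is the least $k$ with $\theta_{ik}>1/y_{\ell i}$, and this $k$ does not depend on $\rho$. Moreover, $\rho_i<\theta_{ik}$, and $\rho_i>\theta_{i,k-1}$ if $k>1$. By the definition of the $\theta_{ik}$, this event has probability at most $1/m$. Since $\psi$ takes values in $[0,1]$, the vectors that are exceptional for some pair contribute at most $rq/m$ to (2).

Suppose that $\rho$ is exceptional for no pair, and let $k^*$ attain the minimum in (1) at $\rho$. For $k^*\le\ell<q$ and every $i$, we have $y_{\ell i}\rho_i\le\psi(\rho)\le1$. Therefore $y_{\ell i}\theta_{i\kappa_i}\le1$, and so $y_{\ell i}(\hat\rho_i-\rho_i)\le1/m$. Using the term $k^*$ at $\hat\rho$ gives $\psi(\hat\rho)\le\psi(\rho)+rq/m$. This proves (2).

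The vector $\hat\rho$ takes its values in a set $X\subseteq\mathbb R^r$ of at most $(m(m+1))^r$ points. Let $\mathcal R$ consist of the intersections of $X$ with unions of $q$ open halfspaces. Since $r$ and $q$ are fixed, $|\mathcal R|=m^{O(1)}$, and $\mathcal R$ can be listed in polynomial time. Apply Lemma 3 to the distribution of $\hat\rho$. We obtain points $x_1,\dots,x_s$ with $m\le s=O(m^2\log m)$.

By (1), the set $\{x\in X:\psi(x)<c\}$ belongs to $\mathcal R$ for every $c$. Also $\mathbb E\,\psi(\hat\rho)=1-\int_0^1\Pr(\psi(\hat\rho)<c)\,dc$, and the same formula holds for the sample. Hence, for all $\lambda$ and $y$,
$$\Big|\frac1s\sum_{h=1}^s\psi(x_h)-\mathbb E\,\psi(\hat\rho)\Big|\le\frac1m.\tag{3}$$

For each $x_h$, create a job of length $P_0/s$ and requirement $(P_0/s)x_h$. Property i) holds with $\xi_{ik}=P_0\theta_{ik}/(sm)$. By (2) and (3), the expressions maximized in Lemma 5 ii) for $\mathcal S$ and $\widehat{\mathcal S}$ differ by at most $(2rq+1)P_0/m$ at every $(\lambda,y)$. This gives ii). □

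**Theorem 2.** *For fixed $r$ and $q$, the problem $MCP^r_q$ has an approximation protocol that achieves ratio $1+\alpha$ at cost $O(\alpha^{-2}\log^2(1/\alpha))$, for every $0<\alpha\le1/2$.*

*Proof.* Let $\widehat I$ consist of the large jobs and $\widehat{\mathcal S}$, with the original $u_\ell$ and $B_\ell$. Alice sends the number of large jobs, the number $s$, and all pairs $(t,k)$ of Lemma 6 i). This takes $O(s\log m)=O(m^2\log^2m)$ bits. If $\mathcal S=\emptyset$, we take $\widehat{\mathcal S}=\emptyset$ and omit everything that concerns the sample, reading $s$ as 1 in the bounds below.

Let $\xi$ be the vector that lists the lengths and requirements of the large jobs, the dates, the coordinates of the $B_\ell$, the number $P_0/s$, and the $\xi_{ik}$. Its dimension is $d=O(m)$.

Bob can write each feasibility condition for an assignment of $\widehat I$ as a sign condition on $h\cdot\xi$, for a known $h\in H=\{-sm,\dots,sm\}^d$. The same is true of any comparison between two terms $u_\ell+\sum_{z_j\ge\ell}p_j$, even for different assignments. He runs the decision tree of Lemma 2, and Alice answers each query with two bits. Since $\log|H|=O(m\log m)$, there are $O(m^2\log^2m)$ queries, each of length polynomial in $m$.

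Bob now finds an optimal feasible assignment of $\widehat I$ by exhaustive search. He sends its restriction $\hat z$ to the large jobs, which is admissible. Alice extends $\hat z$ to $\mathcal S$ by Lemma 5 i), and outputs the corresponding schedule.

Let $z^*$ be the restriction to the large jobs of an optimal assignment of $I$. Put $\Delta_1=(r+1)qP/m$ and $\Delta_2=(2rq+1)P/m$. By Lemmas 5 and 6, the makespan is at most
$$
\begin{aligned}
LP(\hat z,\mathcal S)+\Delta_1&\le LP(\hat z,\widehat{\mathcal S})+\Delta_1+\Delta_2\\
&\le OPT(\widehat I)+\Delta_1+\Delta_2\\
&\le LP(z^*,\widehat{\mathcal S})+2\Delta_1+\Delta_2\\
&\le OPT(I)+2\Delta_1+2\Delta_2 .
\end{aligned}
$$
Finally, $2\Delta_1+2\Delta_2\le10rqP/m\le\alpha\,OPT(I)$. □

For the other two problems, Alice must send almost the whole instance.

**Lemma 7.** *Suppose that 2-DKP or $DTP^2_2$ has an approximation protocol of cost $O(|I|^{1-\delta}\varepsilon^{-c})$ for some constants $\delta,c>0$. Then coNP ⊆ NP/poly.*

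*Proof.* We may assume $\delta<1$. Let $t=2\sigma^h$, where $h$ is an integer with $h\delta\ge c+2$. Consider $t$ instances of Subset Sum of length at most $\sigma$; a malformed string is treated as a no-instance. Let $T_e$ be the target of instance $e$. Add zeros so that each instance has $2\sigma$ numbers. Then instance $e$ is solvable if and only if exactly $\sigma$ of its numbers sum to $T_e$.

For every number $\nu$ of instance $e$, create an *ordinary* item with the vector $(1,e,e^2,\nu)$. For every $e$, create a *selector* with the vector $(-\sigma,-\sigma e,-\sigma e^2,-T_e)$. Put $k=\sigma+1$.

Suppose that the vectors of $k$ items sum to zero. By the first coordinate, there is exactly one selector, say that of instance $e$. By the next two coordinates, the instance indices $e_j$ of the $\sigma$ ordinary items satisfy $\sum_j(e_j-e)^2=0$. By the last coordinate, these items solve instance $e$. Conversely, a solution of any instance gives $k$ such items.

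Read the vector of item $j$ as the digits of an integer $\gamma_j$ in base $\Lambda=k\sigma t^22^\sigma+1$. By Observation 1 i), the vectors of $k$ items sum to zero if and only if their $\gamma_j$ do. Let $\Omega=2\max_j|\gamma_j|$, and define an instance of 2-DKP by
$$v_j=1,\qquad w_j=(\Omega+\gamma_j,\ \Omega-\gamma_j),\qquad b'=(k\Omega,k\Omega).$$
By Observation 1 ii), its optimum is $k$ if some Subset Sum instance is solvable, and at most $k-1$ otherwise.

For $DTP^2_2$, take the $n=t(2\sigma+1)$ items as unit jobs with $a_j=w_j$. Put $u_1=n-k$, $u_2=n$, $b_2=b'$ and $b_1=\sum_jw_j-b'$. Here $b_1\ge0$, because $n\ge2k$ and all weights are at least $\Omega/2$. A sequence has objective value $k$ if its last $k$ jobs form a packing, and at least $k+1$ otherwise.

In both problems, a solution of ratio at most $1+\varepsilon$ with $\varepsilon=1/(2k)$ reveals whether some instance is solvable. All numbers have $O(\sigma)$ bits, so $|I|=O(t\sigma^2)$. The protocol therefore has cost $O(t^{1-\delta}\sigma^{c+2})=O(t)$, and Lemma 1 applies. □

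**Theorem 3.** *Fix $r,q\ge2$ and $r',q'\ge1$. Suppose that there is an FPTAS-reduction from $r$-DKP, or from $DTP^r_q$, to $MCP^{r'}_{q'}$ such that*
$$1/\alpha(I,\varepsilon)\le c\,|I|^{1/2-\delta}\varepsilon^{-c}$$
*for some constants $c,\delta>0$. Then coNP ⊆ NP/poly.*

*Proof.* It suffices to treat $r=q=2$. Further dimensions can be filled with zeros. Further due dates are obtained by multiplying all times by $q$ and inserting empty shipments just after the first one; this multiplies every objective value by $q$. We may also assume $\delta<1/2$ and $\alpha\le1/2$.

Alice computes $f(I,\varepsilon)$, runs the protocol of Theorem 2 with accuracy $\alpha(I,\varepsilon)$, and applies $g$. This is an approximation protocol for the source problem. Its cost is $O(\alpha^{-2-\delta})=O(|I|^{1-\delta}\varepsilon^{-3c})$, so Lemma 7 applies. □

Since $n\le|I|$, the theorem also holds with $n$ in place of $|I|$.

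**Corollary 1.** *Unless coNP ⊆ NP/poly, for fixed $r,q\ge2$ there is no Strict-reduction from $r$-DKP or from $DTP^r_q$ to any fixed $MCP^{r'}_{q'}$.*

**Remark 1.** Trying all assignments of the large jobs in Lemma 5 approximates $MCP^r_q$ in time $2^{O(1/\alpha)}|I|^{O(1)}$. Together with [19] and Theorem 1, this excludes Strict-reductions also under the assumption FPT ≠ W[1]. That argument cannot exclude $1/\alpha=O(\varepsilon^{-1}\log n)$, since such a reduction would only give the known running time $n^{O(1/\varepsilon)}$ for knapsack.

## 7. A reduction from $r$-DKP to $MCP^r_2$ with square-root loss

The reduction has three steps. We describe a near-optimal packing by a few entries of a table of nearly linear size. We select these entries using about $|I|^{1/2}$ binary variables. Finally, we turn the variables into jobs.

Fix $r\ge2$. Delete the items that have no profit or do not fit alone, and assume that $n\ge2$ items remain; otherwise the instance is trivial. Put $E=\lceil8/\varepsilon\rceil$, $\eta=1/E$ and $h=\lceil\log n\rceil$.

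Represent each item by a point of $\{0,\dots,2^h-1\}^{r+1}$. Coordinate 0 is its rank by profit, and coordinate $i\ge1$ is its rank by the $i$th weight. Ranks are in increasing order, with ties broken by index. A *box* is a product of $r+1$ integer intervals. It is *dyadic* if each interval has the form $[x2^y,(x+1)2^y)$. Each item lies in $(h+1)^{r+1}$ dyadic boxes of the grid, and each box of the grid is a disjoint union of at most $(2h)^{r+1}$ dyadic boxes. Let
$$k=\big(E\lceil\log(nE)\rceil+1\big)(2rE)^r(2h)^{r+1}.$$

**Lemma 8.** *There are at most $k$ pairwise disjoint dyadic boxes whose items together form a packing of profit at least $(1-3\eta)OPT$.*

*Proof.* Take an optimal packing, and remove its items of profit below $\eta\,OPT/n$. This loses at most $\eta\,OPT$. Split the range $[\eta\,OPT/n,\ OPT]$ into at most $E\lceil\log(nE)\rceil+1$ classes, within which profits differ by a factor of at most $1+\eta$. The classes correspond to disjoint intervals of axis 0.

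Let $S$ be the part of the packing in one class. We find at most $(2rE)^r$ disjoint boxes within this class whose set $S'$ of items satisfies
$$w(S')\le w(S),\qquad v(S')\ge(1-2\eta)v(S).$$
Doing this for every class and splitting the boxes into dyadic ones proves the lemma.

If $|S|<rE$, use one single-point box per item. Otherwise put $\omega=\lfloor|S|/(rE)\rfloor$. Cut each axis $i\ge1$ into at most $2rE$ consecutive intervals, so that the first contains at most $\omega$ items of $S$ and each of the others contains exactly $\omega$. This divides the class into at most $(2rE)^r$ cells. Discard the items of $S$ that lie in the last interval of some axis $i\ge1$. There are at most $r\omega\le\eta|S|$ of them.

If a cell contains $x>0$ remaining items of $S$, choose the $x$ items *of the instance* in this cell with the smallest coordinate 1. Since ranks are distinct, they are exactly the items of a sub-box of the cell. Let $S'$ be the set of all chosen items. Then $|S'|\ge(1-\eta)|S|$, so
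$$v(S')\ge\frac{1-\eta}{1+\eta}\,v(S)\ge(1-2\eta)v(S).$$

On any axis $i\ge1$, the set $S'$ has no item in the last interval and at most $\omega$ items in each other interval. Match the items of $S'$ in an interval to distinct items of $S$ in the next one. Each partner has at least as large an $i$th weight, so $w(S')\le w(S)$. □

The *length* of a non-negative integer vector is the number of binary digits of its largest entry, taken to be at least 1.

**Lemma 9.** *Given a non-empty list of vectors in $\mathbb Z_+^F$ of total length $N$, one can construct in polynomial time a system of integer linear equations in $O(F\sqrt N)$ binary variables, and $F$ linear forms with non-negative integer coefficients, with the following property. As the variables range over the solutions, the values of the forms range over exactly the vectors of the list.*

*Proof.* Sort the vectors by non-increasing length. Write them column by column into an array with $L=\lceil\sqrt N\rceil$ rows, and fill up the last column with copies of the last vector. Let $R^{ic}$ be the vector in row $i$ and column $c\ge0$, and let $\ell_c$ be the largest length in column $c$.

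For $c\ge1$, every vector of column $c-1$ has length at least $\ell_c$. Hence $\sum_{c\ge1}\ell_c\le N/L\le L$. In particular, there are at most $L$ columns besides column 0.

Introduce binary variables $d_i$ and $y_i$ for each row, and $s_c$ for each column $c\ge1$. Introduce also $e_{c\phi t}$ and $e'_{c\phi t}$ for $c\ge1$, $1\le\phi\le F$ and $0\le t<\ell_c$. These are at most $(2F+3)L$ variables. Let $\operatorname{bit}_t$ denote the binary digit of value $2^t$. The equations are
$$\sum_id_i+\sum_cs_c=1,\qquad\sum_iy_i=1,\qquad s_c+\sum_i\operatorname{bit}_t(R^{ic}_\phi)\,y_i=2e_{c\phi t}+e'_{c\phi t},$$
and form $\phi$ is
$$\sum_iR^{i0}_\phi d_i+\sum_{c,t}2^te_{c\phi t}.$$

Every choice of $d,s,y$ satisfying the first two equations extends uniquely to a solution. In it, $e_{c\phi t}=1$ exactly when $s_c=1$ and the corresponding digit in the row selected by $y$ is 1. So the forms give $R^{i0}$ if $d_i=1$, and $R^{ic}$ if $s_c=y_i=1$. □

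**Lemma 10.** *Let $r\ge2$. Consider a feasible program with integer data,*
$$\max\{\pi\cdot x:\ Ax=e,\ Wx\le b',\ x\in\{0,1\}^M\},\tag{4}$$
*where $\pi\ge0$, the matrix $W\ge0$ has $r$ rows, and $A$ has any number of rows. Put $U=1+\sum_j\pi_j$. In polynomial time one can construct an instance of $MCP^r_2$ in which every schedule of ratio at most $1+1/(7MU)$ yields an optimal solution of (4).*

*Proof.* Add variables $x_{M+j}$ with the equations $x_j+x_{M+j}=1$, and give them zero coefficients in $\pi$ and $W$. Every solution now has exactly $M$ ones. By Observation 1 i), all equations can be combined into a single equation $\gamma\cdot x=\gamma_0$ with the same binary solutions and coefficients of polynomial length.

Put $\Omega=1+|\gamma_0|+\max_{j\ge1}|\gamma_j|$ and $Z=1+\max_ib'_i$. For each of the $2M$ variables, create a job with $p_j=U+\pi_j$ and
$$a_{1j}=Z(\Omega+\gamma_j)+W_{1j},\qquad a_{2j}=Z(\Omega-\gamma_j)+W_{2j},\qquad a_{ij}=W_{ij}\quad(i>2).$$
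Define
$$\bar b=\big(Z(M\Omega+\gamma_0)+b'_1,\ \ Z(M\Omega-\gamma_0)+b'_2,\ \ b'_3,\dots,b'_r\big).$$

Suppose $a(K)\le\bar b$. Since $W\ge0$ and $b'_1,b'_2<Z$, the set $K$ satisfies the inequalities of Observation 1 ii), with $M$ in place of $k$. Thus $|K|\le M$. Furthermore, a set $K$ of $M$ jobs satisfies $a(K)\le\bar b$ if and only if its incidence vector is feasible for (4). Such a set has length $MU+\pi(K)$, while any set of fewer jobs has length less than $MU$. So the longest sets with $a(K)\le\bar b$ are the optimal solutions of (4).

Supply $b_1=\min\{\bar b,\sum_ja_j\}$, taken coordinatewise, at time 0. Supply the remainder, which is non-zero, at time $u_2=P$. An assignment that puts $K$ in period 1 has value $2P-p(K)$, and $2P\le6MU$. A schedule of ratio at most $1+1/(7MU)$ therefore has makespan less than $OPT+1$. By Observation 2 and integrality, its assignment is optimal. □

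**Theorem 4.** *For every fixed $r\ge2$, there are FPTAS-reductions from $r$-DKP and from $DTP^r_2$ to $MCP^r_2$ with*
$$1/\alpha(I,\varepsilon)\le|I|^{1/2}\big(\varepsilon^{-1}\log|I|\big)^c,$$
*where $c$ depends only on $r$.*

*Proof.* The Strict-reduction of Theorem 1 increases the input length by at most a constant factor, so it suffices to treat $r$-DKP. Compute $V$ as in Section 4.

Consider each dyadic box $Q$ whose items form a non-empty packing. Create a *record* for it that consists of the $2(r+1)$ endpoints of $Q$, the $r$ total weights of its items, and the rounded profit
$$\hat v(Q)=\lfloor kE\,v(Q)/V\rfloor\le2kE .$$
Add $k$ dummy records with zero weights and profit, whose boxes are the points $(2^h+x,0,\dots,0)$ for $0\le x<k$.

The length of a record is at most $O(\log(nkE))$ plus the total encoding length of its items. Each item belongs to at most $(h+1)^{r+1}$ records. Hence the total length is
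$$N\le|I|\,(E\log|I|)^{O(1)} .$$

We now build a program of the form (4) that selects $k$ records.

- Take $k$ copies of the system of Lemma 9. The fields of the $k$ selected records are then linear forms in the variables.
- Require the $k$ weight vectors to sum to at most $b'$. These are the $r$ inequalities $Wx\le b'$.
- Require the boxes to be pairwise disjoint. For each pair of copies, use $2(r+1)$ binary variables that sum to 1. Each such variable $o$ stands for an axis and an order of the two boxes, and comes with the constraint
$$\text{upper end of the first}+1\le\text{lower end of the second}+(2^h+k)(1-o).$$
 Turn this into an equation with a slack written in $O(\log(nk))$ binary variables.
- Set the sum of the rounded profits equal to a number written in $\lfloor\log(2k^2E)\rfloor+1$ new binary variables. This number is the objective.

The program is feasible, because the dummy records can be selected. It has
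$$M=O\big(k\sqrt N+k^2\log(nk)\big)\qquad\text{and}\qquad U=O(k^2E).$$

A solution of objective value $x$ gives a packing of profit at least $xV/(kE)$. The non-empty boxes of Lemma 8, completed by dummies, give a solution of value at least $(1-3\eta)kE\cdot OPT/V-k$. An optimal solution thus gives a packing of profit at least
$$(1-3\eta)OPT-\eta V\ \ge\ (1-4\eta)OPT\ \ge\ OPT/(1+\varepsilon).$$

Let $f(I,\varepsilon)$ be the scheduling instance of Lemma 10, and put $\alpha=1/(7MU)$. The function $g$ reads the selected boxes from the schedule, and returns the empty packing if the schedule does not give a solution of (4). All steps take time polynomial in $|I|$ and $1/\varepsilon$. Since $k=(E\log|I|)^{O(1)}$, the bound on $1/\alpha$ follows. □

Theorems 3 and 4 together determine the exponent.

**Corollary 2.** *Assume coNP ⊄ NP/poly, and fix $r\ge2$. The infimum of the numbers $\theta$ for which $r$-DKP has an FPTAS-reduction to $MCP^r_2$ with loss $|I|^\theta\varepsilon^{-O(1)}$ is $1/2$. The same holds for reductions from $DTP^r_2$.*

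**Corollary 3.** *Unless coNP ⊆ NP/poly, $MCP^2_2$ has no approximation protocol that achieves ratio $1+\alpha$ at cost $O(\alpha^{-2+\delta})$, for any $\delta>0$.*

*Proof.* We may assume $\delta<1$. By Theorem 4, such a protocol would give one for 2-DKP of cost $O(|I|^{1-\delta/3}\varepsilon^{-2c})$. Now apply Lemma 7. □

## 8. Conclusions

With a fixed number $r\ge2$ of resources and two dates, the three problems of [14] fall into two groups, provided that coNP ⊄ NP/poly. Multi-dimensional knapsack and the shifted delivery tardiness problem are equivalent up to a constant loss. The material consumption problem reduces to both with at most a constant loss, but the way back costs the square root of the input length. Any fixed number of additional resources or supply dates leaves this exponent unchanged.

Some questions remain open. Our upper bound is in terms of $|I|$, so for very long weights the loss $O(n)$ of [14] is still the better one. Is a loss of $n^{1/2}(\varepsilon^{-1}\log n)^{O(1)}$ possible for weights of arbitrary length? What is the best exponent when the number of supply dates is part of the input? Finally, our lower bound needs two products. Is there a Strict-reduction from $DTP^1_q$ to $MCP^1_q$ for $q\ge3$?

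## Appendix A

| Symbol | Meaning |
|---|---|
| $n,\ r,\ q$ | numbers of jobs or items, of resources, and of dates |
| $p_j,\ a_j,\ P$ | length and resource vector of job $j$; total length |
| $u_\ell,\ b_\ell,\ B_\ell$ | date, quantity and cumulative quantity |
| $v_j,\ w_j,\ b'$ | profit and weight vector of item $j$; capacity vector |
| $z,\ C(z)$ | assignment of jobs to periods; its value |
| $\varepsilon,\ \alpha$ | errors in the source and target problems of a reduction |
| $\lvert I\rvert$ | encoding length of instance $I$ |
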